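# THE SAMPLE COST OF FINITE GOSSIP: SHARP THRESHOLDS FOR DECENTRALIZED PHASE RETRIEVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the mix–gradient–mix iteration for noiseless real Gaussian phase retrieval when gossip is too short to produce consensus. Finite gossip multiplies the number of measurements needed to rule out spurious local minima, and we compute the factor exactly. On a vertex-transitive network with equal batches, the threshold is $M=\frac14Nd\log M$. The multiplier $N$ is a resolvent trace of the mixing matrix and lies between one and the number of nodes. Below the threshold, the potential that the iteration descends has a spurious local minimum. Above it, every fixed point except the two signed solutions is a strict saddle, provided the normalized spectral gap exceeds 2. The constant 2 is also optimal. A nodewise version of the threshold covers general connected networks and unequal batches, down to one measurement per node. Under an explicit step condition, independent Gaussian starts then converge exactly to one common sign.

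## 1 INTRODUCTION

In phase retrieval, a signal in $\mathbb R^d$ must be reconstructed from $M$ squared projections. When these are stored on $K$ nodes, no single batch need determine the signal. Anonymous (2026) proposed GOSSIP-PR for this setting, in which each node mixes with its neighbors, takes a local gradient step, and mixes again. That paper proves finite-accuracy recovery with at least order $d^4$ samples and enough gossip to make disagreement polynomially small. Its experiments use much less gossip and suggest that recovery depends mainly on the pooled sample count.

We ask how many additional measurements a network needs because its gossip is finite. The question is meaningful even without noise. The true signal is a fixed point for every amount of gossip, but weak mixing can create other fixed points. A node can fit one of its intensities with the wrong sign while pulling only a small part of the network along with it.

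Theorem 1 identifies when this happens. For a vertex-transitive network with equal batches, step size $\eta$, and $q$ gossip rounds per block, the threshold is

$$M=\tfrac14\,N\,d\log M,\qquad N=\sum_{k=1}^K\frac{2\eta\mu_k}{1-\mu_k+2\eta\mu_k},\tag{1}$$

where $\mu_k$ are the eigenvalues of $W^{2q}$ and $W$ is the gossip matrix. A separate condition on the spectral gap excludes disagreement about the global sign, and Proposition 4 shows that its constant is optimal. The two requirements are different: at the same normalized gap, $N$ is bounded on a cycle and proportional to $K$ on an expander. Proposition 5 turns these results into convergence statements.

### 1.1 Related work

**Centralized landscapes.** Sun et al. (2018) proved that the complex quartic loss has no spurious local minima with $O(d\log^3d)$ measurements. Cai et al. (2023) obtained $O(d\log d)$ in the real case, and our global argument tests the same directions as theirs. Liu et al. (2024) showed that the largest intensity destroys local one-point convexity when $M=o(d\log d)$. Our construction of spurious minima builds on their perturbation along the corresponding sensing vector. Maillard et al. (2026) count critical points of a normalized loss, and Chen et al. (2019) analyze randomly initialized gradient descent. All of these concern a single estimate with pooled data.

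**Fixed points of decentralized methods.** Constant-step decentralized gradient descent minimizes a consensus-penalized objective (Yuan et al., 2016; Zeng & Yin, 2018). For small steps it approaches a neighborhood of a second-order stationary point of the pooled loss (Daneshmand et al., 2020). Zhu et al. (2019) showed that the penalty creates no spurious minima in fully observed matrix factorization. Maros & Scutari (2023) give sufficient sample and connectivity conditions for decentralized matrix sensing. To our knowledge, the dependence of a sharp landscape threshold on the network has not been determined before.

**Network spectra.** The quantity $K/N$ equals the *effective number of neighbors* of Vogels et al. (2022), for the matrix $W^q$ and decay parameter $1-2\eta$. They introduced it to measure variance reduction in stochastic optimization; see also Takezawa et al. (2026). We show that it also locates a transition of a deterministic nonconvex iteration. Synchronization thresholds for scalar double-well systems on rings appear in Berglund et al. (2007).

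## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Measurements and local gradients

The signal $x_\star$ is a fixed unit vector. A signal of norm $r$ reduces to this case with $\eta$ replaced by $\eta r^2$. The data are

$$a_j\overset{\text{i.i.d.}}\sim\mathcal N(0,I_d),\qquad b_j=a_j^\top x_\star,\qquad y_j=b_j^2,\qquad 1\le j\le M.$$

Measurement $j$ belongs to a node $i(j)$ fixed in advance. Node $i$ holds $m_i\ge1$ measurements, and $\pi_i=m_i/M$ is its share. As in Anonymous (2026), its scaled gradient is

$$g_i(u)=\frac KM\sum_{j:\,i(j)=i}\big[(a_j^\top u)^2-y_j\big](a_j^\top u)\,a_j .$$

A network state is a $K\times d$ matrix $V$ with rows $v_i$, and $G(V)$ has rows $g_i(v_i)$. We write

$$w_j(V)=a_j^\top v_{i(j)},\qquad \|V\|_\pi^2=\sum_i\pi_i\|v_i\|^2,\qquad \|V\|_\infty=\max_i\|v_i\|.$$

The two solutions are $\pm U_\star$, where $U_\star=\mathbf 1x_\star^\top$.

### 2.2 Network, gap, and sample multiplier

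The matrix $W$ is symmetric, nonnegative, and doubly stochastic, with $\rho=\|W-\mathbf 1\mathbf 1^\top/K\|<1$. Put $P=W^q$ and $Q=P^2$. Throughout, the step satisfies $0<2\eta K\pi_i\le1$ for every $i$. For equal batches this means $\eta\le1/2$.

Let $\mathcal H$ be the space of states whose columns lie in the range of $Q$, and let $Q^{-1}$ be the inverse on that range. The disagreement energy and its associated norm are

$$\mathcal E(V)=\frac{\langle V,(Q^{-1}-I)V\rangle}{\eta K},\qquad \|V\|_*^2=\mathcal E(V)+2\|V\|_\pi^2 .$$

The same notation applies to single columns. The *normalized gap* $\lambda\in(0,\infty]$ is the largest constant such that $\mathcal E(v)\ge\lambda\operatorname{Var}_\pi(v)$ on the range of $Q$. For equal batches, $\lambda=(\rho^{-2q}-1)/\eta$.

The *sample multiplier* $N_i$ of node $i$ is defined by

$$D=I-2\eta K\operatorname{diag}(\pi),\qquad \Gamma=\eta K\sum_{n\ge0}(QD)^nQ,\qquad N_i=2\Gamma_{ii}.$$

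To interpret it, run a random walk with transition matrix $Q$ from $i$, and stop it with probability $2\eta K\pi_l$ after each step that lands at $l$. Then $\pi_iN_i$ is the probability that it stops at $i$. Exact averaging gives $N_i=1$. Finally, set

$$\nu=\frac{d\max_iN_i}{M},\qquad \Theta=\max_j\frac{d\,N_{i(j)}\,y_j}{8M}.\tag{2}$$

## 3 ALGORITHM

We allow a damping factor $\theta\in(0,1]$, which does not change the fixed points:

$$U^t=PX^t,\qquad X^{t+1}=(1-\theta)X^t+\theta P\,[U^t-\eta G(U^t)].\tag{3}$$

GOSSIP-PR is the case $\theta=1$. On $\mathcal H$, define the potential

$$\Phi(U)=\frac1{4M}\sum_j\big(w_j(U)^2-y_j\big)^2+\frac12\mathcal E(U)$$

and the inner product $\langle U,V\rangle_Q=\langle U,Q^{-1}V\rangle/(\eta K)$. The gradient of $\Phi$ in this inner product is $U-Q[U-\eta G(U)]$. Hence $U^t$ follows gradient descent on $\Phi$ with step $\theta$, and fixed points of (3) correspond to critical points of $\Phi$.

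A critical point is a *second-order point* if its Hessian is positive semidefinite, and a *strict saddle* otherwise. Every stable fixed point is a second-order point. A local minimizer is *spurious* if $\Phi>0$ there.

## 4 MAIN RESULTS AND CONVERGENCE ANALYSIS

### 4.1 The threshold and its interpretation

All results concern sequences of problems with $d\to\infty$ and $\log M\le d^{1/4}$. The network, batch sizes, $q$, and $\eta$ may depend on $d$. The margin $\varepsilon\in(0,1)$ is fixed.

**Theorem 1 (Sharp threshold on a general network).** *Suppose $\nu\to0$. With probability tending to one, the following implications hold.*

*(a) If $\lambda\ge2+\varepsilon$, then $\min_{s=\pm1}\|U-sU_\star\|_*=o(1)$ uniformly over second-order points $U$.*

*(b) If $\lambda\ge2+\varepsilon$ and $\Theta\le1-\varepsilon$, the only second-order points are $\pm U_\star$.*

*(c) If $\Theta\ge1+\varepsilon$, then $\Phi$ has a spurious local minimizer $U$, whatever the value of $\lambda$. It satisfies $\|U-U_\star\|_\infty=o(1)$, but $w_k(U)\,b_k<0$ for the index $k$ attaining the maximum in (2).*

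Thus $M\gg d\max_iN_i$ already forces every second-order point to be close to one common signed signal. Whether every such point is exact is decided by $\Theta$. On symmetric networks this criterion becomes deterministic.

**Corollary 2 (Vertex-transitive networks).** *Suppose the batches are equal and $W$ is invariant under a transitive group of node permutations. Define $N$ by (1). With probability tending to one:*

*(a) if $M\ge(\frac14+\varepsilon)Nd\log M$ and $\rho^{-2q}\ge1+(2+\varepsilon)\eta$, the only second-order points are $\pm U_\star$;*

*(b) if $d<M\le(\frac14-\varepsilon)Nd\log M$, there is a spurious local minimizer.*

**Remark 3 (Other updates).** The proof of Theorem 1 uses two structural facts: $\mathcal E$ is a nonnegative quadratic form vanishing exactly on consensus, and $\Gamma$ is entrywise nonnegative. Both hold for $\mathcal E(V)=\langle V,\mathcal LV\rangle/K$ with $\mathcal L$ the Laplacian of a connected weighted graph, because $\Gamma=(\mathcal L/K+2\operatorname{diag}\pi)^{-1}$ is then the inverse of an M-matrix. The theorem therefore covers plain decentralized gradient descent. It also covers the penalized objective whose critical points are the interior fixed points of distributed Wirtinger flow (Zhao et al., 2018; Anonymous, 2026, Appendix H.1).

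The gap condition cannot be relaxed in general.

**Proposition 4 (The constant 2 is optimal).** *Fix $K,W,q,\eta$ with equal batches and $\lambda<2$. Suppose $Q\varsigma=\rho^{2q}\varsigma$ for some $\varsigma\in\{\pm1\}^K$, as for two nodes or the lazy walk on a hypercube. If $M/d\to\infty$, then with probability tending to one $\Phi$ has a local minimizer within $o(1)$ of $\sqrt{1-\lambda/3}\,\varsigma x_\star^\top$.*

At this minimizer, half of the nodes hold each sign.

### 4.2 Why the threshold occurs

Start at $U_\star$ and move the prediction for measurement $k$ from $b_k$ to $(1-t)b_k$. The other measurements and the gossip resist with energy close to $\frac12\|U-U_\star\|_*^2$. The cheapest displacement is a multiple of $\Gamma e_{i(k)}a_k^\top$. In units of $b_k^4/(4M)$, the total energy is approximately

$$h(t)=t^2(2-t)^2+\frac{t^2}{2\Theta},\qquad h'(t)=t\Big[(2t-3)^2-1+\frac1\Theta\Big].\tag{4}$$

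A second well appears exactly when $\Theta>1$. Appendix E makes this calculation rigorous.

The other direction must exclude every competing kind of fixed point. Appendix C reduces the global problem to three moment inequalities, which force a common sign when $\lambda>2$. This gives closeness only on average, so a small group of nodes could still be far from the signal. Such a group could in principle make it easier to flip a large intensity. Appendix D shows that the forces produced by these two effects are asymptotically orthogonal, so combining them does not lower the threshold.

### 4.3 Convergence from independent starts

Draw the rows of $X^0$ from $\mathcal N(0,\tau^2I_d/d)$, with $\tau>0$, independently of each other and of the data.

**Proposition 5 (Exact recovery and trapping).** *Suppose $\nu\to0$.*

*(a) For every $\theta\in(0,1]$, almost surely, if $U^t$ converges then its limit is a second-order point.*

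*(b) There is an absolute constant $c>0$ such that, if*

$$\tau^2\le\eta,\qquad \theta\eta K\big(d+\max_im_i\big)\le c\sqrt M,\tag{5}$$

*the following hold with probability tending to one. Under the hypotheses of Theorem 1(b), $X^t$ converges to $U_\star$ or $-U_\star$, eventually at a linear rate. Under the hypothesis of Theorem 1(c), there is a nonempty open set of starts from which it converges to neither.*

Condition (5) can always be met by reducing $\theta$ and $\tau$, which changes neither $\lambda$ nor $\Theta$.

## 5 NETWORK EXAMPLES

**Topology.** In the setting of Corollary 2, order the eigenvalues so that $\mu_1=1$. When $\lambda\ge2$, formula (1) gives

$$\eta\sum_{k\ge2}\frac{\mu_k}{1-\mu_k}\le N-1\le2\eta\sum_{k\ge2}\frac{\mu_k}{1-\mu_k}.$$

For the lazy simple random walk and $q=1$, the standard spectra give the following orders.

| Network | Largest $\eta$ with $\lambda>2$ | $N-1$ | $N$ at fixed $\lambda\ge6$ |
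|---|---|---|---|
| Cycle | $K^{-2}$ | $\eta K^2$ | $1$ |
| Two-dimensional torus | $K^{-1}$ | $\eta K\log K$ | $\log K$ |
| Three-dimensional torus | $K^{-2/3}$ | $\eta K$ | $K^{1/3}$ |
| Bounded-degree transitive expander | $1$ | $\eta K$ | $K$ |

**Undamped recovery on a cycle.** At fixed $\lambda>2$ and $K\to\infty$,

$$N\to\sum_{k\in\mathbb Z}\frac2{2+\lambda k^2}.$$

If $K\ge\sqrt d$, the batch size is $m\le d$, and $M/d\to\infty$, the step condition in (5) holds with $\theta=1$. The threshold then applies to the original GOSSIP-PR iteration with one gossip round per block and $\tau^2\le\eta$.

**A limit on pooling.** Let $n_q$ be the number of nodes within $q$ hops of a node. Since $Q_{ii}=\sum_lP_{il}^2\ge1/n_q$, we have $N\ge2\eta K/n_q$. Absence of spurious minima therefore requires

$$m\,n_q\ge\big(\tfrac12-o(1)\big)\,\eta\,d\log M .$$

With constant step, bounded degree, constant $q$, and $m\le d<M$, spurious minima exist for every network size covered by the corollary.

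## 6 CONCLUSION AND LIMITATIONS

Finite gossip has two separate effects. A normalized gap above 2 prevents the network from splitting between signs, while the diagonal of $\Gamma$ sets the number of samples needed to make every second-order point exact.

The threshold concerns the existence of spurious minima. We do not show that a typical start reaches one, and the minima in Theorem 1(c) lie close to the signal. Unlike the finite-accuracy theorem of Anonymous (2026), Proposition 5 gives no iteration count. Condition (5) is only sufficient, and larger undamped steps may fail to converge. The constant 2 is optimal over all networks, though particular networks may tolerate a smaller gap.

## A The network kernel and conventions

The series defining $\Gamma$ converges because $\|QD\|<1$, and its terms are entrywise nonnegative. It satisfies $\Gamma=\eta KQ+QD\Gamma$. For $v$ in the range of $Q$, this gives

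$$\langle v,\Gamma e_i\rangle_*=\frac{v^\top(Q^{-1}-D)\Gamma e_i}{\eta K}=v_i .\tag{6}$$

Thus $\Gamma$ is the Gram matrix of its own columns, and $\|v_i\|^2\le\Gamma_{ii}\|V\|_*^2$ for $V\in\mathcal H$. Taking $v=\mathbf 1$ gives $2\Gamma\pi=\mathbf 1$ and $N_i\ge1$. In particular, $d/M\le\nu$.

Define the pooled and local averages

$$\mathsf A[f]=\frac1M\sum_jf_j,\qquad \mathsf A_l[f]=\frac2M\sum_j\Gamma_{l,i(j)}f_j .$$

The weights of $\mathsf A_l$ are nonnegative, sum to one, and are at most $\nu/d$. Inside averages we omit the indices $j$ and $i(j)$. A superscript $\perp$ denotes projection orthogonally to $x_\star$. Put

$$\mathsf B(V)=\mathbb E\,\mathsf A[b^2w(V)^2]=\|V\|_\pi^2+2\|Vx_\star\|_\pi^2 .$$

Assume $\nu\to0$ unless stated otherwise, and set $L=\nu^{-1/4}$. A measurement is *light* if $|b_j|\le L$ and *heavy* otherwise. The corresponding indicators are $1_{\rm lt}$ and $1_{\rm hv}$.

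The probabilistic estimates below say that countably many error terms tend to zero in probability. Every subsequence has a further subsequence on which they all tend to zero almost surely. It therefore suffices to argue deterministically along sequences on which these estimates hold.

## B Uniform empirical control

We use the following form of the Gaussian covariance bound of Bandeira et al. (2023, Section 3.3). Let $Z$ be a centered, jointly Gaussian $n_1\times n_2$ matrix. Write $s_1^2=\|\mathbb EZ^\top Z\|$, $s_2^2=\|\mathbb EZZ^\top\|$, and $\sigma=\max(s_1,s_2)$. Let $\upsilon^2$ be the operator norm of the covariance matrix of its entries, and put $\tilde\upsilon=(\upsilon\sigma)^{1/2}\log^{3/4}(n_1+n_2)$. Then, for an absolute constant $C$,

$$\mathbb E\|Z^\top Z-\mathbb EZ^\top Z\|\le2s_1s_2+s_2^2+C(\sigma\tilde\upsilon+\tilde\upsilon^2).\tag{7}$$

**Lemma 6 (Quadratic forms).** *Uniformly over $V\in\mathcal H$, with $w=w(V)$ and errors in probability:*

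*(a) For $\omega=1$, or $\omega=b^21\{t<|b|\le L\}$ with $t\ge0$ fixed,*
$$\mathsf A[\omega w^2]=\mathbb E\,\mathsf A[\omega w^2]+o(1)\|V\|_*^2 .$$
*In particular, $\mathsf A[w^2]=\|V\|_\pi^2+o(1)\|V\|_*^2$ and $\mathsf A[1_{\rm lt}b^2w^2]=\mathsf B(V)+o(1)\|V\|_*^2$.*

*(b) $\mathsf A[1_{\rm hv}b^4\|v\|^2]=o(1)\|V\|_*^2$ and $\max_l\mathsf A_l[1_{\rm hv}b^6]=o(1)$.*

*(c) $\frac14\mathsf A[1_{\rm hv}b^2w^2]\le\big(\Theta+o(1)(1+\Theta)\big)\|V\|_*^2$.*

*Proof.* With probability tending to one, $\max_jb_j^2\le4\log M$. Truncating there changes the means below by $o(1)$.

Let $|f(b)|\le C(1+b^4)$. By (6), the form $v\mapsto v_{i(j)}^2/M$ has norm at most $\nu/d$ relative to $\|\cdot\|_*^2$, and the sum of these forms has norm at most $1/2$. Matrix Bernstein (Tropp, 2012), applied to scalar states and then summed over columns, gives

$$\big|\mathsf A[f(b)\|v\|^2]-\mathbb Ef(b)\,\|V\|_\pi^2\big|\le C\Big(\sqrt{\tfrac{\nu\log M}d}+\tfrac{\nu\log^3M}d\Big)\|V\|_*^2=o(1)\|V\|_*^2 .\tag{8}$$

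Since $L\to\infty$, this proves the first claim in (b). Scalar Bernstein and a union bound over $l$ prove the second, with deviation $O(\sqrt{\nu\log M/d}+\nu\log^4M/d)$.

Now condition on $b$. For a weight $\omega$, consider the Gaussian operator

$$Z:V^\perp\mapsto\big(\sqrt{\omega_j/M}\;w_j(V^\perp)\big)_{j\le M},\qquad s^2=\frac dM\max_j\omega_j\Gamma_{i(j)i(j)},$$

with the norm $\|\cdot\|_*$ on its domain. Its rows are independent, so $s_2\le s$ and $\upsilon=s/\sqrt d\le2s_2/\sqrt d$. The quadratic form of $\mathbb EZ^\top Z$ is $\mathsf A[\omega\|v^\perp\|^2]$. Both dimensions are at most $M^2$, and hence $\tilde\upsilon=o(\sigma)$.

For the weights in (a), we have $s^2\le\sqrt\nu$ and $s_1=O(1)$. Write $\alpha=Vx_\star$, so that $w=b\alpha+w(V^\perp)$. Equations (7) and (8) control the two squared terms.

The cross term is twice the bilinear form of $B^\top Z$, where $B\alpha=(\sqrt{\omega_j/M}\,b_j\alpha_{i(j)})_j$. By (8), $\|B\|=O(1)$. Also $(BB^\top)_{jj}\le s^2b_j^2/d\le s^2$. Independence of the rows of $Z$ shows that $B^\top Z$ has $s_1,s_2=O(s)$ and $\upsilon=O(s/\sqrt d)$. By (7), $\mathbb E\|B^\top Z\|^2=O(s^2)=o(1)$. This proves (a).

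For (c), take $\omega=1_{\rm hv}b^2/4$. Then $s^2\le\Theta$, and $s_1=o(1)$ by (b). Equation (7) gives $\mathbb E\|Z\|^2\le\Theta+o(1)(1+\Theta)$. By Gaussian concentration, $\|Z\|$ fluctuates by $O_{\mathbb P}(\sqrt{\Theta/d})$. The component $b\alpha$ is negligible by (b). □

**Lemma 7 (Local tails and bounded tests).** *For fixed $t\ge0$,*

$$\max_l\sup_{\|u\|=1}\mathsf A_l\big[(|a^\top u|-t)_+^2\big]\le\mathbb E(|b|-t)_+^2+o(1).\tag{9}$$

*For fixed $C$ and a fixed bounded Lipschitz function $\phi$,*

$$\sup_{\|U\|_*\le C}\big|\mathsf A[\phi(w(U),b)]-\mathbb E\,\mathsf A[\phi(w(U),b)]\big|=o(1).\tag{10}$$

*Proof.* For fixed $l$ and $u$, the square root of the average in (9) is a $\sqrt{\nu/d}$-Lipschitz function of independent standard Gaussians. It exceeds $(\mathbb E(|b|-t)_+^2)^{1/2}+\xi$ with probability at most $e^{-\xi^2d/(2\nu)}$. Take a union bound over $l$ and a $\xi$-net of size at most $(3/\xi)^d$. For $t=0$, this gives $\max_l\|\mathsf A_l[aa^\top]\|^{1/2}\le(1+\xi)/(1-\xi)$. That norm bounds the Lipschitz constant in $u$ for every $t$. Letting $\xi\downarrow0$ proves (9).

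For (10), first subtract $\phi(0,b)$, which obeys the ordinary law of large numbers. Symmetrization and contraction (Ledoux & Talagrand, 1991), together with (6), bound the remaining expected supremum by a constant times

$$\mathbb E\Big\|\frac1M\sum_j\epsilon_j\Gamma e_{i(j)}a_j^\top\Big\|_*\le\sqrt\nu,$$

where $\epsilon_j$ are independent random signs. □

The next lemma applies even to states concentrated on a vanishing fraction of the network.

**Lemma 8 (Small sets of light measurements).** *For every $\xi>0$ there is a constant $C_\xi$ such that, eventually, all $V\in\mathcal H$ and all sets $S$ of light measurements satisfy*

$$\mathsf A[1_Sb^2w(V)^2]\le C_\xi\|V\|_\infty^2\,\mathsf A[1_Sb^2]+\xi\|V\|_*^2 .$$

*Proof.* The matrix $T=2\Gamma\operatorname{diag}(\pi)$ is stochastic. By (6), $\langle TV,V'\rangle_*=2\langle V,V'\rangle_\pi$. Thus $T$ is self-adjoint on $(\mathcal H,\|\cdot\|_*)$, with spectrum in $[0,1]$. For a fixed integer $n$, write

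$$V=TF+V',\qquad F=\sum_{k=0}^{n-1}(I-T)^kV,\qquad V'=(I-T)^nV .$$

Then $\|F\|_\infty\le2^n\|V\|_\infty$, $\|F\|_\pi\le n\|V\|_*$, and $\|V'\|_*\le\|V\|_*$. Since $x(1-x)^{2n}\le1/(2n)$ on $[0,1]$, we also have $\|V'\|_\pi^2\le\|V\|_*^2/(4n)$. Lemma 6(a) gives $\mathsf A[w(V')^2]\le\|V\|_*^2/n$ eventually.

Jensen's inequality for the rows of $T$ gives

$$\mathsf A\big[(|w(TF)|-t\|F\|_\infty)_+^2\big]\le\sum_l\pi_l\,\mathsf A_l\big[(|a^\top f_l|-t\|f_l\|)_+^2\big].$$

By (9), the right side is at most $\|V\|_*^2/n$ for a large enough $t=t(n)$. Consequently,

$$\mathsf A\big[(|w(V)|-2^nt\|V\|_\infty)_+^2\big]\le4\|V\|_*^2/n .$$

By Lemma 6(a), we can choose $t_1$ so that measurements with $t_1<|b|\le L$ contribute at most $\xi\|V\|_*^2/2$. The remaining measurements in $S$ contribute at most

$$2(2^nt)^2\|V\|_\infty^2\,\mathsf A[1_Sb^2]+8t_1^2\|V\|_*^2/n .$$

Take $n\ge16t_1^2/\xi$. □

## C Agreement on one sign

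**Lemma 9 (A moment inequality).** *Let $\alpha,R$ be random variables with $\alpha^2\le R$ and $\mathbb ER^2<\infty$. Suppose that, for some $\lambda_0>2$,*

$$3\mathbb ER^2-\mathbb ER-2\mathbb E\alpha^2+\lambda_0\operatorname{Var}\alpha\le0,\qquad \mathbb E(R-1)\alpha=0,\qquad \mathbb ER+2\mathbb E\alpha^2\ge1 .\tag{11}$$

*Then $R=1$ almost surely, and $\alpha$ is almost surely a constant in $\{\pm1\}$.*

*Proof.* Put $s=\mathbb ER$, $p=\mathbb E\alpha^2\le s$, and $v=\operatorname{Var}\alpha$. The first condition reads

$$3\operatorname{Var}R+3s^2-s-2p+\lambda_0v\le0 .\tag{12}$$

It implies $s\le1$, while the third condition implies $s\ge1/3$. Also $p>0$, since $p=0$ would force both $s\le1/3$ and $s\ge1$. The second condition gives $\operatorname{Cov}(R,\alpha)=(1-s)\mathbb E\alpha$, so

$$(1-s)^2(p-v)\le v\operatorname{Var}R .$$

If $v=0$, then $s=1$, and (12) gives $p=1$ and $\operatorname{Var}R=0$, as claimed.

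Suppose $v>0$, and put $t=v/p\in(0,1]$. Then $\operatorname{Var}R\ge(1-s)^2(1/t-1)$ and $2p-\lambda_0v<2s(1-t)$. Substituting into (12) yields

$$f(t):=\frac{3(1-s)^2}t+2st-3(1-s)<0 .$$

If $s\ge3/8$, the arithmetic–geometric mean inequality gives $f(t)\ge(2\sqrt{6s}-3)(1-s)\ge0$. If $s<3/8$, then $f$ decreases on $(0,1]$, so $f(t)\ge f(1)=3s^2-s\ge0$. Both cases are contradictions. □

**Proof of Theorem 1(a).** Take any sequence of second-order points $U$, and write $z=w(U)$. Stationarity in the directions $U$ and $U_\star$, and curvature in the direction $U_\star$, give

$$\mathsf A[z^4]+\mathcal E(U)=\mathsf A[z^2b^2],\qquad \mathsf A[z^3b]=\mathsf A[zb^3],\qquad 3\mathsf A[z^2b^2]\ge\mathsf A[b^4].\tag{13}$$

By Cauchy–Schwarz, the first identity bounds both $\mathsf A[z^4]$ and $\mathcal E(U)$ by $\mathsf A[b^4]=3+o(1)$. Lemma 6(a) then bounds $\|U\|_*$.

The laws of $(u_i^\top x_\star,\|u_i\|^2)$ under $i\sim\pi$ are therefore tight. Pass to a subsequence on which they converge to the law of a pair $(\alpha,R)$. Apply (10) to a countable convergence-determining family. The empirical law of $(z,b)$ then converges to the law of $(\zeta,\gamma)$, where

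$$\zeta=\alpha\gamma+\sqrt{R-\alpha^2}\,\gamma'$$

and $\gamma,\gamma'$ are standard normals, independent of each other and of $(\alpha,R)$.

Since $\mathsf A[z^4]$ and $\mathsf A[b^6]$ are bounded, Hölder's inequality bounds $z^3b$, $z^2b^2$, and $zb^3$ in empirical $L^{12/11}$. Their averages therefore converge, respectively, to $3\mathbb ER\alpha$, $\mathbb E(R+2\alpha^2)$, and $3\mathbb E\alpha$. Lower semicontinuity under weak convergence gives

$$\liminf\mathsf A[z^4]\ge3\mathbb ER^2,\qquad \liminf\mathcal E(U)\ge(2+\varepsilon)\operatorname{Var}\alpha .$$

Hence (13) implies (11). By Lemma 9, $\|u_i-sx_\star\|\to0$ in $\pi$-probability for one sign $s$.

The first identity in (13) now gives $\limsup\mathcal E(U)\le3-3=0$. By the gap condition, $U$ is $o(1)$-close in $\|\cdot\|_\pi$ to its $\pi$-average, and this average must approach $sx_\star$. Thus $\|U-sU_\star\|_*\to0$. The argument applies within every subsequence, which proves the claim. □

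## D Exactness above the threshold

**Proof of Theorem 1(b).** Define the population Hessian norm by

$$\|V\|_\circ^2=\mathcal E(V)+2\mathsf B(V)=\|V\|_*^2+4\|Vx_\star\|_\pi^2 .$$

It lies between $\|V\|_*^2$ and $3\|V\|_*^2$. If the claim fails, then part (a) and sign symmetry give a sequence of critical points $U_\star+\Delta$ with $0<\delta:=\|\Delta\|_\circ\to0$. Write $w=w(\Delta)$. Stationarity in the direction $\Delta$ reads

$$\mathcal E(\Delta)+\mathsf A\big[w^2(w+b)(w+2b)\big]=0 .\tag{14}$$

*Step 1: the two negative contributions.* Put $\beta=\max\{27/32,1-\varepsilon\}$ and fix $0<\kappa<\frac23(1-\beta)$. Let

$$S=\{j\text{ light}:|w_j|>\kappa|b_j|\},\qquad S'=\{j\text{ heavy}:|w_j|\le2|b_j|\}.$$

By Lemma 6(a), $\mathsf A[1_Sb^2]\le\delta^2/\kappa^2$. With these sets held fixed, define the bilinear forms

$$q_1(V,V')=\tfrac94\mathsf A[1_Sb^2w(V)w(V')],\qquad q_2(V,V')=\tfrac14\mathsf A[1_{S'}b^2w(V)w(V')],$$

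and abbreviate $q_n(V)=q_n(V,V)$.

The product $(w+b)(w+2b)$ is always at least $-b^2/4$. It is at least $(2-3\kappa)b^2$ when $|w|\le\kappa|b|$, and it is nonnegative when $|w|>2|b|$. Therefore (14) and Lemma 6(a) give

$$q_1(\Delta)+q_2(\Delta)\ge\big(1-\tfrac32\kappa-o(1)\big)\delta^2 .\tag{15}$$

*Step 2: each form has norm below one.* Lemma 6(c) gives $q_2(V)\le(\beta+o(1))\|V\|_\circ^2$.

For $q_1$, split $V$ into its $\pi$-average and a centered part $V^0$. Since $\mathsf A[1_Sb^2]\to0$, Lemma 8 shows that $q_1$ of the average is $o(1)\|V\|_*^2$. Lemma 6(a) gives $q_1(V^0)\le\frac94\mathsf B(V^0)+o(1)\|V\|_*^2$. Finally, $\lambda\ge2$ and $\mathsf B(V^0)\le3\|V^0\|_\pi^2$ imply

$$\|V\|_\circ^2\ge2\|V^0\|_\pi^2+2\mathsf B(V^0)\ge\tfrac83\mathsf B(V^0).$$

Hence $q_1(V)\le(27/32+o(1))\|V\|_\circ^2$.

*Step 3: the two forces are nearly orthogonal.* Define $H_1,H_2\in\mathcal H$ by

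$$\langle H_1,V\rangle_\circ=q_1(\Delta,V),\qquad \langle H_2,V\rangle_\circ=q_2(\Delta,V^\perp).$$

Step 2 and Cauchy–Schwarz give $\|H_n\|_\circ^2\le(\beta+o(1))\,q_n(\Delta)$ for $n=1,2$. Lemma 6(b) gives $q_2(\Delta-\Delta^\perp)=o(\delta^2)$. Thus

$$q_1(\Delta)+q_2(\Delta)=\langle H_1+H_2,\Delta\rangle_\circ+o(\delta^2).\tag{16}$$

By (6), row $l$ of $H_2$ is $\frac18\mathsf A_l[1_{S'}b^2w\,a^\perp]$. Since $|w|\le2|b|$ on $S'$, Lemma 6(b) and (9) give

$$\|H_2\|_\infty\le\tfrac14\max_l\mathsf A_l[1_{\rm hv}b^6]^{1/2}\,\big\|\mathsf A_l[aa^\top]\big\|^{1/2}=o(1).$$

Apply Lemma 8 to $H_2$, using $\mathsf A[1_Sb^2]\le\delta^2/\kappa^2$ and $\|H_2\|_*=O(\delta)$. As $\xi$ is arbitrary, $q_1(H_2)=o(\delta^2)$. It follows that

$$\langle H_1,H_2\rangle_\circ=q_1(\Delta,H_2)=o(\delta^2).$$

*Step 4: contradiction.* Put $x=(q_1(\Delta)+q_2(\Delta))/\delta^2$, which is bounded by Step 2. Step 3 gives $\|H_1+H_2\|_\circ^2\le(\beta x+o(1))\delta^2$. Equation (16) then gives $x\le\sqrt{\beta x}+o(1)$, so $\limsup x\le\beta$. This contradicts (15), because $1-\frac32\kappa>\beta$. □

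## E Construction of spurious minima

### E.1 Proof of Theorem 1(c)

Let $k$ attain the maximum in (2), and put $i=i(k)$ and $E_0=b_k^4/(4M)$. The index $k$ depends only on $b$, so $\|a_k\|^2$ and $\|a_k^\perp\|^2$ both equal $(1+o(1))d$. Measurement $k$ is heavy because $b_k^2\ge8/\nu$. Define $t(\Delta)=-w_k(\Delta)/b_k$ and the compact set

$$\mathcal C=\{\Delta\in\mathcal H:\ \|\Delta\|_*^2\le5E_0,\ t(\Delta)\ge3/2\}.$$

On $\mathcal C$, equation (6) gives $\|\Delta\|_\infty^2\le\nu b_k^4/d=o(1)$.

*Boundary values.* Fix $\kappa\in(0,1)$. For $\Delta\in\mathcal C$, define $S$ as in Appendix D. Then $\mathsf A[1_Sb^2]\le\|\Delta\|_*^2/\kappa^2$, and Lemma 8 gives $\mathsf A[1_Sb^2w^2]=o(1)\|\Delta\|_*^2$ uniformly on $\mathcal C$. Each other light measurement has loss $\frac14w^2(w+2b)^2\ge(1-\kappa)b^2w^2$. Use Lemma 6(a), add the loss of measurement $k$, and let $\kappa\downarrow0$:

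$$\Phi(U_\star+\Delta)\ge E_0\,t^2(2-t)^2+\big(\tfrac12-o(1)\big)\|\Delta\|_*^2,\qquad t=t(\Delta).\tag{17}$$

By (6),

$$\|\Delta\|_*^2\ge\frac{t^2b_k^2}{\Gamma_{ii}\|a_k\|^2}=(1+o(1))\frac{t^2E_0}\Theta .$$

With $h$ from (4), we obtain $\Phi\ge(h(3/2)-o(1))E_0$ on the face $t=3/2$. The same bound holds on the spherical part of the boundary, since $h(3/2)<2<5/2$.

*A lower value inside.* Choose $t_0\in(3/2,2)$ with $(2t_0-3)^2=\varepsilon/(1+\varepsilon)$. By (4), $h(t_0)\le h(3/2)-c_\varepsilon$ for some $c_\varepsilon>0$, uniformly over $\Theta\ge1+\varepsilon$. Set

$$\Delta^0=-\frac{t_0b_k}{\Gamma_{ii}\|a_k^\perp\|^2}\,\Gamma e_i\,(a_k^\perp)^\top .\tag{18}$$

Then $t(\Delta^0)=t_0$ and $\|\Delta^0\|_*^2=(1+o(1))t_0^2E_0/\Theta$, so $\Delta^0\in\mathcal C$.

Given $b$ and $a_k$, each $w_j=w_j(\Delta^0)$ with $j\ne k$ is a centered Gaussian whose variance is the squared norm of row $i(j)$ of $\Delta^0$. The conditional mean of $\mathsf A[1_{j\ne k}w^4]$ is at most $3\|\Delta^0\|_\infty^2\|\Delta^0\|_\pi^2=o(E_0)$. That of $\mathsf A[1_{j\ne k}1_{\rm hv}b^2w^2]$ is $o(E_0)$ by Lemma 6(b). By Markov's inequality, both quantities are $o(E_0)$ in probability.

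Lemma 6(a) gives $\mathsf A[1_{\rm lt}b^2w^2]=\|\Delta^0\|_\pi^2+o(E_0)$. Each loss term equals $(bw+w^2/2)^2$, so

$$\Phi(U_\star+\Delta^0)=(h(t_0)+o(1))E_0 .$$

The minimum over $\mathcal C$ is therefore attained in the interior. It is positive by (17), and at the minimizer $w_k(U)/b_k=1-t<-1/2$. □

### E.2 Proof of Corollary 2

By transitivity, $N_i=2\operatorname{tr}\Gamma/K=N$. Since $\max_jy_j=(2+o(1))\log M$, we have $\Theta=(1+o(1))Nd\log M/(4M)$. Theorem 1 proves (a). It also proves (b) along any subsequence with $\nu\to0$.

It remains to treat subsequences on which $\nu$ is bounded below, so that $\Theta\to\infty$. Let $k$ and $k'$ index the two largest intensities. Both are $(2+o(1))\log M$. Consider

$$\mathcal C'=\{U\in\mathcal H:\ w_k(U)b_k\le0\le w_{k'}(U)b_{k'}\}.$$

On its boundary one of these two predictions vanishes, so $\Phi\ge(1-o(1))E_0$.

Take (18) with $t_0=2$, which fits measurement $k$ exactly. The diagonal of $\Gamma$ is constant, so $\|\Delta^0\|_\infty^2\le4b_k^2/\|a_k^\perp\|^2=o(1)$. Hence $w_{k'}(\Delta^0)=o_{\mathbb P}(1)$, and $U_\star+\Delta^0\in\mathcal C'$.

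Given $(k,a_k)$, the other $b_j$ are truncated normals with second moment at most one. The conditional mean of $\Phi(U_\star+\Delta^0)$ is therefore at most

$$\tfrac12\|\Delta^0\|_*^2+\tfrac34\|\Delta^0\|_\infty^2\|\Delta^0\|_\pi^2=O(E_0/\Theta)=o(E_0).$$

The potential is coercive, because $\mathcal E$ controls disagreement and the $a_j$ span $\mathbb R^d$. By Markov's inequality, with probability tending to one its minimum over $\mathcal C'$ is attained in the interior.

This minimum is positive. Indeed, a zero of $\Phi$ is a consensus state whose predictions are $(\epsilon_jb_j)_j$ for some signs $\epsilon_j$, and in $\mathcal C'$ these signs are not all equal. The prediction vector is then not parallel to $b$. Since $M>d$, it almost surely lies outside the span of $b$ and $d-1$ independent Gaussian vectors, which is the column space of the sensing matrix. □

### E.3 Proof of Proposition 4

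The population loss at one node has gradient $(3\|u\|^2-1)u-2(u^\top x_\star)x_\star$. Hence $U^\circ=\sqrt{1-\lambda/3}\,\varsigma x_\star^\top$ is a critical point of $\mathbb E\Phi$. At each of its rows, the population Hessian has eigenvalues $2-\lambda$ and $3(2-\lambda)$, both positive. On every sufficiently small sphere of fixed radius around $U^\circ$, we therefore have $\mathbb E\Phi\ge\mathbb E\Phi(U^\circ)+c$, with $c>0$ independent of $d$.

Since the network is fixed, $\nu\to0$ and the rows are uniformly bounded on this sphere. Apply (10) to the loss multiplied by a compactly supported Lipschitz cutoff, and then enlarge the cutoff. This gives $\Phi\ge\mathbb E\Phi-o(1)$ uniformly on the sphere. The law of large numbers gives $\Phi(U^\circ)=\mathbb E\Phi(U^\circ)+o(1)$. A local minimizer therefore lies inside the sphere, whose radius was arbitrary. □

## F Proof of Proposition 5

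*(a)* We adapt the saddle-avoidance argument of Lee et al. (2016) to a map that may not be invertible. The update of $U^t$ is polynomial. Its Jacobian at zero is invertible, because $\nabla^2\Phi(0)[V,V]\le\mathcal E(V)<\|V\|_Q^2$ for $V\ne0$. The Jacobian is thus invertible almost everywhere, so preimages of null sets are null.

At a strict saddle, the Jacobian is self-adjoint for $\langle\cdot,\cdot\rangle_Q$ and has an eigenvalue above one. Let $\mathcal H_+$ be the span of its eigenvectors with eigenvalues of modulus above one, and let $\mathcal H_0$ be the orthogonal complement. Choose $\xi>0$ so that these moduli are at least $1+3\xi$. Take a closed ball around the saddle on which the nonlinear remainder is $\xi/2$-Lipschitz.

Suppose the difference $V$ of two points in the ball satisfies $\|V_+\|_Q\ge\|V_0\|_Q$. After one step, its first component has norm at least $(1+2\xi)\|V_+\|_Q$, and its second at most $(1+\xi)\|V_+\|_Q$. The inequality persists and the difference grows geometrically. So each translate of $\mathcal H_+$ contains at most one point whose orbit stays in the ball. By Fubini's theorem, these points form a null set.

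The interiors of countably many such balls cover all strict saddles, and $U^0$ has a density on $\mathcal H$. This proves (a).

*(b)* We have $\mathcal E(U^0)\le\|X^0\|_F^2/(\eta K)$ and $\|U^0\|_\infty\le\|X^0\|_\infty$. Since $\tau^2\le\eta\le1/2$, both are at most 2 with probability tending to one. Chebyshev's inequality, conditional on $X^0$, then gives $\Phi(U^0)\le C_0$ for an absolute constant $C_0$.

Let $A_i$ be the sensing matrix of node $i$. With probability tending to one, $\max_i\|A_i\|^2\le C(d+\max_im_i)$. On $\{\Phi\le C_0+1\}$, the average $\mathsf A[w(U)^4]$ is bounded. Also $\|V\|_F^2\le\eta K\|V\|_Q^2$. On this set, therefore,

$$\nabla^2\Phi(U)[V,V]\le\mathcal E(V)+3\,\mathsf A[w(U)^4]^{1/2}\mathsf A[w(V)^4]^{1/2}\le\Big(1+\frac{C\eta K\max_i\|A_i\|^2}{\sqrt M}\Big)\|V\|_Q^2 .$$

For small $c$, condition (5) makes the right side at most $\frac3{2\theta}\|V\|_Q^2$. By Taylor's theorem and continuity, $\Phi\le\Phi(U^t)$ along each update segment, and

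$$\Phi(U^{t+1})\le\Phi(U^t)-\frac1{4\theta}\|U^{t+1}-U^t\|_Q^2 .$$

The iterates are bounded by coercivity. A bounded gradient sequence with this decrease property for an analytic function converges (Absil et al., 2005).

Under the hypotheses of Theorem 1(b), part (a) identifies the limit as $\pm U_\star$. The Hessian there is $\mathcal E(V)+2\mathsf A[b^2w(V)^2]$, which is positive definite. The Jacobian has spectrum in $[-1/2,1)$, so convergence is eventually linear. The component of $X^t$ in $\mathcal H$ is $P^{-1}U^t$, and its other component is multiplied by $1-\theta$ at each step. Hence $X^t$ converges linearly to the same limit.

Under the hypothesis of Theorem 1(c), consider the interior points of $U_\star+\mathcal C$ at which $\Phi$ is below its minimum on the boundary. By Appendix E.1, they form a nonempty open set on which $\Phi=O(E_0)=o(1)$. No update segment starting there can reach the boundary. The iterates therefore remain in the compact set $U_\star+\mathcal C$, which contains neither solution. □
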